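\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cen}{\mathsf{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NC}{\mathrm{NC}_1}
\newcommand{\tNC}{\widetilde{\mathrm{NC}}_1}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ntr}{\overline{\mathrm{tr}}}
\DeclareMathOperator{\Tr}{Tr}

\title{The Law of Equi-Separation in Batch-Normalized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep classifiers that are trained for a long time separate their training data in a regular way: every layer reduces the within-class variability by roughly the same factor. This ``law of equi-separation'' was observed in feedforward ReLU networks with batch normalization, whereas its existing proofs concern linear networks. In this paper, we prove the law for batch-normalized ReLU networks of any fixed depth, in the metric in which it was observed. All layers are trained together by gradient flow on the squared loss with weight decay, starting from random orthogonal weights with a small first layer. The data are a Gaussian mixture with any number of classes and with more samples than neurons, so no linear network can fit them. For $L$ hidden layers, weight decay $\lambda$ and a large training time $t$, we show that in the high-dimensional limit the variability at an interior layer $l$ is bounded above and below by constant multiples of $\rho^{l+1}$, where $\rho=e^{-2\lambda t/(L+1)}$. The error of the best bounded linear probe obeys the same two-sided law.
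\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) for classification are usually trained long after they classify the training set correctly. During this terminal phase their last features undergo ``neural collapse'' (NC) \citep{papyan}. The first component of this behavior, NC1, is the decay of the within-class variability relative to the between-class variability.

The collapse also progresses along the depth of the network. \citet{hesu} found that in feedforward ReLU networks with batch normalization (BN), the logarithm of the NC1 metric is almost exactly linear in the layer index. They named this the law of equi-separation, and they singled out its mechanism as perhaps the most pressing question left open by their work.

Most of the theory of NC uses the unconstrained features model \citep{mixon}, which ignores the data. \citet{tirer} obtained the first proof of a depthwise decrease by tying the free features to those of a fixed preceding layer. They left open the case in which all layers are optimized together. Geometric decay was later established for linear networks \citep{yaras,pwang,gawade}. For nonlinear networks there are end-to-end results on the last layer \citep{jacot,sukenik}, a monotonicity result that assumes straight feature paths \citep{swang}, and a phenomenological theory \citep{shi}.

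However, these results do not cover the setting in which the law was found. There, the network is nonlinear, it is trained by a gradient method, and it has many more samples than input dimensions. In this paper we prove the law in such a setting.

Our main contributions include:
\begin{itemize}
\item We prove matching upper and lower geometric bounds on the NC1 metric across the layers of a BN--ReLU network that is trained end to end, with an explicit ratio. We make no assumption on the trained weights. To our knowledge, this is the first proof of the law for the architecture and the metric of \citet{hesu}.
\item We prove the same bounds for the best bounded linear probe of each layer. Each of these layers therefore improves what can be decoded linearly, which a linear layer cannot do.
\item We identify a mechanism. Weight decay makes the layers amplify the class signal at a common rate, and the error that remains at one layer is the correction prepared for the nonlinearity of the next.
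\end{itemize}

\section{Background}

Consider $N$ samples from $K\ge2$ classes, and put $k=K-1$. We encode the classes by the vertices of a regular simplex in $\R^k$, scaled so that a uniformly random vertex has mean zero and covariance $I_k$. This is the centered one-hot code, up to an isometry and a scalar. Let $y_i$ be the code of sample $i$, and define
\[
Y=N^{-1/2}[y_1,\dots,y_N],\qquad \Cen=I_N-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad \bar Y=(Y\Cen Y^\top)^{-1/2}Y\Cen .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Let the columns of $H\in\R^{m\times N}$ be the centered features of a layer, divided by $\sqrt N$. The centered class means are encoded by $\mu(H)=H\bar Y^\top$. The usual between-class and within-class covariance matrices are
\[
\Sigma_B=\mu\mu^\top,\qquad \Sigma_W=(H-\mu\bar Y)(H-\mu\bar Y)^\top .
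\]
We consider three metrics:
\[
\NC(H)=\Tr(\Sigma_W\Sigma_B^\dagger),\qquad
\tNC(H)=\frac{\Tr\Sigma_W}{\Tr\Sigma_B},\qquad
\LP_r(H)=\min_{\|V\|\le r}\|VH-\bar Y\|_F^2 .
\]
The first is the separation fuzziness of \citet{hesu}, which is also the metric of \citet{papyan} up to a factor $K$. The second is the trace ratio of \citet{tirer}. The third is the error of a linear probe \citep{alain}. When $\mu$ has rank $k$ we have $\Sigma_B^\dagger=\mu^{\dagger\top}\mu^\dagger$, and hence
\begin{equation}\label{eq:ncprobe}
\NC(H)=\|\mu^\dagger H-\bar Y\|_F^2 .
\end{equation}
The law of equi-separation asserts that $\log\NC(H_l)-\log\NC(H_{l+1})$ is positive and approximately independent of the layer $l$.

The closest earlier theorems are for the trace ratio in linear networks. \citet{pwang} assume nearly orthogonal inputs, whose dimension exceeds $N$, and weights that are minimum-norm, balanced and approximately of low rank; see also \citet{yaras}. \citet{gawade} solve Bayesian kernel equations for an exchangeable input kernel. In a linear network, however, no layer can be decoded better than the input. By \eqref{eq:ncprobe}, such a network cannot drive $\NC$ to zero with nondegenerate class means unless the labels are linear in the data.

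\section{Problem Setup}

We fix $K\ge2$, a depth $L\ge3$, a weight decay $\lambda>0$ and signal strengths $\vartheta_1,\dots,\vartheta_k\ge0$. The input dimension and the width both equal $m$, and
\[
m\to\infty,\qquad N/m\to\gamma\in(L+1,\infty).
\]
Thus there are more samples than neurons. For comparison, the default experiments of \citet{hesu} have input dimension and width $100$, and $N=1000$.

\textbf{Data.} The labels are independent and uniform, and $x_i=My_i+g_i$ with $g_i\sim\mathcal N(0,I_m)$. The columns of $M\in\R^{m\times k}$ are $M_a\sim\mathcal N(0,\vartheta_a^2I_m/m)$. The classes overlap, and $\vartheta=0$ is the case of random labels.

\textbf{Network.} Let $\mathcal U$ rescale each row of a matrix to unit norm. On centered rows, and in our units, this is BN without its affine parameters. Put $\kappa=\pi/(2\pi-2)$ and $q=\sqrt\kappa$. The features are
\[
H_0=N^{-1/2}[x_1,\dots,x_N]\Cen,\qquad H_l=\Psi(W_lH_{l-1}),\qquad \Psi(Z)=2q\,\mathrm{ReLU}(\mathcal UZ)\,\Cen,
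\]
for $1\le l\le L$. The factor $2q$ gives the ReLU of a standard normal variable unit variance. The centering in $\Psi$ is part of the next BN, and at the last layer it amounts to using the optimal output bias.

\textbf{Training.} With a classifier $U\in\R^{k\times m}$, the objective is
\begin{equation}\label{eq:obj}
\frac12\|UH_L-Y\Cen\|_F^2+\frac\lambda2\Big(\|U\|_F^2+\sum_{l=1}^L\|W_l\|_F^2\Big).
\end{equation}
We initialize $W_1=\varepsilon O_1$ and $W_l=O_l$ for $l\ge2$, where the $O_l$ are Haar orthogonal matrices. The entries of $U$ are $\mathcal N(0,1/m)$. All sources of randomness are independent. The constant $\varepsilon>0$ does not depend on $m$, and because of BN it does not affect the initial features.

A \emph{gradient flow} is a maximal absolutely continuous curve whose velocity is, almost everywhere, minus a convex combination of backpropagation gradients of \eqref{eq:obj}. Any slope in $[0,1]$ is allowed at a kink of the ReLU. Such curves exist as long as no row of a preactivation vanishes, and they include the Clarke subgradient flows.

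\section{Geometric Decrease in Within-Class Variability}

We now state our main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is $\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$ there are $c,C,t_0>0$ with the following property. Fix $t\ge t_0$ and $r\ge1$, and put
\[
\rho=e^{-2\lambda t/(L+1)}.
\]
With probability tending to one, every gradient flow exists on $[0,t]$ and satisfies the following at time $t$.
\begin{itemize}
\item For $2\le l\le L-1$,
\begin{equation}\label{eq:law}
c\rho^{l+1}\le\LP_r(H_l)\le\NC(H_l)\le C\rho^{l+1}.
\end{equation}
For $l=1$ the same holds with $Ct^2$ in place of $C$. For $l=L$ the last two inequalities hold, so $\NC(H_L)\le Ce^{-2\lambda t}$.
\item For $1\le l\le L$, we have $c\rho^{l}\le\tNC(H_l)/m\le C\rho^l$.
\item For $2\le l\le L$, the ratio $\sqrt m\,\|W_l\|/\|W_l\|_F$, which is initially $1$, is at least $c\rho^{-1/2}$. Each row of $U$ makes an angle of at most $C\rho^{1/2}$ with the corresponding column of $\mu(H_L)$.
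\end{itemize}
\end{theorem}

\textbf{Remark.} The constants depend on the fixed parameters of the problem, including $L$, but not on $m$, $t$ or $r$. The nonlinearity is essential, because every linear probe of the input has an error bounded away from zero (see Appendix~\ref{app:main}). The lower bound in \eqref{eq:law} does not come from counting parameters, since each layer has $m^2\gg N$ of them. The last item shows that training is not lazy: the hidden weights develop large outlying singular values.

Taking logarithms gives the law in the form in which it is measured.

\begin{corollary}\label{cor:law}
On the event of Theorem~\ref{thm:main},
\[
\Big|\log\NC(H_l)-\log\NC(H_{l+1})-\frac{2\lambda t}{L+1}\Big|\le\log\frac Cc\qquad(2\le l\le L-2),
\]
and the same holds for $l=1$ with an additional $2\log t$ on the right. The Pearson correlation between $l$ and $\log\NC(H_l)$ over $1\le l\le L-1$ tends to $-1$ in probability, as $m\to\infty$ and then $t\to\infty$.
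\end{corollary}

The ratio $\rho$ decreases with the training time and increases with the depth. Both trends agree with the observations of \citet{hesu}. Note the order of the limits: at a fixed time the trace ratio is still of order $m$. The variability collapses in the span of the class means, which is what $\NC$ measures, while most other directions keep their variance.

\section{Analysis of the Terminal Phase}\label{sec:analysis}

The proof has two parts. A perturbation analysis replaces the network by a simpler model on every bounded time interval. A long-time analysis of that model, with constants that do not depend on the dimensions, then gives the law.

Since $\Psi$ is scale invariant, multiplying all weights by $e^{\lambda t}$ removes the weight decay and multiplies the targets by $e^{\lambda t}$. This is a variant of an observation of \citet{liarora}. If we also divide $W_1$ by $\varepsilon$, the layers have learning rates
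\[
\alpha_1=\varepsilon^{-2},\qquad \alpha_2=\dots=\alpha_L=1 .
\]

For each output coordinate $a\in\{1,\dots,k\}$, let $Y_a$ and $U_a$ denote the $a$th rows of $Y$ and $U$. Given matrices $\Xi_0,\dots,\Xi_L\in\R^{m\times N}$, we consider the model
\[
H^a_0=\Xi_0+M_aY_a,\qquad H^a_l=qW^a_lH^a_{l-1}+B^a_l,\qquad E^a=e^{\lambda t}Y_a-u^aH_L^a .
\]
It has a free matrix $B_l^a$ at every layer, so it is a model with several levels of optimized features, of the kind suggested by \citet{tirer}. Define row vectors by $p^a_L=u^a$ and $p^a_{l-1}=qp^a_lW^a_l$. The dynamics are
\begin{equation}\label{eq:model}
\dot W^a_l=\alpha_lq\,p_l^{a\top}E^aH_{l-1}^{a\top},\qquad
\dot B^a_l=\beta_l\,p_l^{a\top}E^a,\qquad
\dot u^a=E^aH_L^{a\top},
\end{equation}
starting from $W^a_l=O_l$, $B^a_l=\Xi_l$ and $u^a=U_a(0)$, where
\begin{equation}\label{eq:beta}
\beta_l=\frac\kappa\gamma\sum_{n=1}^l\alpha_n(2\kappa)^{l-n}.
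\end{equation}
We put $\hat Y_a=Y_a/|Y_a|$ and $\mu_l^a=H_l^a\hat Y_a^\top$.

The next theorem is proved in Appendix~\ref{app:red}. From now on, $\approx$ denotes a difference whose Frobenius norm is $o_P(1)$.

\begin{theorem}\label{thm:red}
There are $\Xi_0,\dots,\Xi_L$, depending only on the $g_i$ and the $O_l$, whose vertical stack has all its singular values in $[c_0,2]$ for a constant $c_0(L,\gamma)>0$, and for which the following holds. Fix $\varepsilon>0$, $t\ge0$ and $r\ge1$. With probability tending to one, every gradient flow exists on $[0,t]$. Uniformly over these flows, at time $t$, for $1\le l\le L$ and $a\ne a'$,
\begin{gather*}
\mu(H_l)\approx[\mu_l^1,\dots,\mu_l^k],\qquad
\langle\mu_l^a,\mu_l^{a'}\rangle\approx0,\qquad
\mu_l^{a\top}H_l\approx\mu_l^{a\top}H_l^a,\qquad
e^{\lambda t}U_a\approx u^a,\\
\|H_l\|=O_P(1),\qquad \|H_l\|_F^2=m+o_P(m),\qquad
\LP_r(H_l)\ge\min_v|vH_l^a-\hat Y_a|^2-o_P(1).
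\end{gather*}
For $l\ge2$, also $e^{\lambda t}p_l^aW_l\approx p_l^aW_l^a$ and $\|e^{\lambda t}W_l\|_F^2=m+o_P(m)$.
\end{theorem}

\textbf{Remark.} Replacing a random nonlinear layer by a linear layer plus noise is a familiar idea \citep{pennington,fan}, as is the appearance of low-rank weight updates in high dimensions \citep{ba}. Here the noise $B_l^a$ also moves, because each sample has its own ReLU pattern and can be fitted individually. We use Theorem~\ref{thm:red} only as a tool. The law comes from the following deterministic statement, which is proved in Appendix~\ref{app:model}.

\begin{theorem}\label{thm:model}
Consider \eqref{eq:model}, dropping the index $a$ and writing $y=Y_a$ and $\hat y=y/|y|$. Suppose that the $W_l(0)$ are orthogonal, that $|u(0)|,|y|\in[\frac12,2]$, and that $\|H_0\|,\|B_l(0)\|\le b$. Let $\varepsilon\le\varepsilon_0(L,\gamma,\lambda,b)$ and put $s=e^{\lambda t/(L+1)}$. The following hold for $t\ge t_0$, where $t_0$ and the implied constants depend only on $L,\gamma,\lambda,b,\varepsilon$.
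\begin{enumerate}
\item For $1\le l\le L$, we have $|\mu_l|\asymp s^l$, and the angle between $\mu_l$ and $p_l^\top$ is $O(1/s)$. For $l\ge2$, we have $|p_lW_l|\asymp s|p_l|$ and $|p_l|\gtrsim1$.
\item The errors $d_l=\big|\mu_l^\top H_l/|\mu_l|^2-\hat y\big|^2$ satisfy $d_1\lesssim t^2s^{-4}$, and $d_l\lesssim s^{-2l-2}$ for $2\le l\le L$.
\item Let $\Pi$ project onto the orthogonal complement of $y$ and the rows of $H_0$. Suppose that $|\sum_lw_lB_l(0)\Pi|\ge|w|/b$ for every row vector $w=(w_1,\dots,w_L)\in\R^{Lm}$. Then $\min_v|vH_l-\hat y|^2\gtrsim s^{-2l-2}$ for $1\le l\le L-1$.
\end{enumerate}
\end{theorem}

Let us explain the exponents. The targets have size $s^{L+1}$. The labels are written mostly into the first layer, and conservation laws make each later layer amplify them by a factor of order $s$. The signal at layer $l$ therefore has size $s^l$. Layer $l+1$ adds a term $B_{l+1}$ whose within-class part is of order one. Training never removes this term, because the gradient concentrates on the first layer. For the output to be correct, layer $l$ must cancel it in advance by a correction of size $1/s$. The relative error at layer $l$ is thus of order $s^{-l-1}$.

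\section{Conclusion}

We proved that end-to-end gradient flow with weight decay produces the law of equi-separation in batch-normalized ReLU networks, on data that no linear network can fit. The law holds for the original NC1 metric and for linear probes, and its ratio is an explicit function of the depth, the weight decay and the training time.

The result concerns the training set, and it holds up to constant factors when the dimension tends to infinity before the time. The proof uses Gaussian mixture data, the squared loss, and an orthogonal initialization with a small first layer. Removing these restrictions remains open, as does following the dynamics until the class signal changes individual neurons by an amount of order one.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:law}}\label{app:main}

We first check that the hypotheses of Theorem~\ref{thm:model} hold with probability tending to one, for a constant $b$ that does not depend on $\varepsilon$. The norm conditions follow from $\|\Xi_l\|\le2$ and from $|U_a(0)|\to1$, $|Y_a|\to1$ and $|M_a|\to\vartheta_a$.

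Let $\Xi$ be the stack of $\Xi_0,\dots,\Xi_L$. The row $Y_a$ has independent centered entries and is independent of $\Xi$. Its projection onto the row space of $\Xi$ therefore has squared norm $(L+1)/\gamma+o_P(1)$, which is bounded away from $1$. Hence the stack of $\Xi$ and $Y_a$ has its smallest singular value bounded below. This gives the hypothesis of item~3, because $|\sum_{l\ge1}w_l\Xi_l\Pi|$ is the distance of $\sum_{l\ge1}w_l\Xi_l$ from the span of $Y_a$ and the rows of $\Xi_0$.

Now fix a large $t$, so that $|\mu_l^a|\ge2$ for all $l$ and $a$. Note that $\rho=s^{-2}$. By Theorem~\ref{thm:red}, row $a$ of $\mu(H_l)^\dagger$ is $\mu_l^{a\top}/|\mu_l^a|^2+o_P(1)$, and $\|\mu(H_l)^\dagger\|\le1$ with probability tending to one. Since $\bar Y\approx Y$, identity \eqref{eq:ncprobe} gives
\[
\LP_r(H_l)\le\NC(H_l)=\sum_ad_l^a+o_P(1).
\]
Item~2 of Theorem~\ref{thm:model} gives the upper bounds in \eqref{eq:law}. Item~3 and the probe inequality of Theorem~\ref{thm:red} give the lower bounds. As $t$ is fixed, the $o_P(1)$ terms are absorbed by changing $c$ and $C$ by a factor of two.

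Next, $\Tr\Sigma_B=\sum_a|\mu_l^a|^2+o_P(1)\asymp\rho^{-l}$, and $\Tr\Sigma_W=\|H_l\|_F^2-\Tr\Sigma_B=m+o_P(m)$. This proves the second item of the theorem. The third follows from item~1 of Theorem~\ref{thm:model} and the statements on the weights in Theorem~\ref{thm:red}. Corollary~\ref{cor:law} follows by taking logarithms in \eqref{eq:law}.

Finally, we justify the remark on the input. The stack of $N^{-1/2}[g_1,\dots,g_N]\Cen$ and $Y\Cen$ has its smallest singular value bounded below, since $\gamma>1$. Thus, with probability tending to one, every $V$ satisfies $\|VH_0-Y\Cen\|_F\gtrsim\|V\|_F+\|VM-I\|_F\gtrsim1$. \qed

\section{Proof of Theorem~\ref{thm:red}}\label{app:red}

We use standard concentration inequalities for Gaussian and spherical vectors, for quadratic forms, and for the norm of a matrix with independent subgaussian columns \citep{vershynin}.

Let $\F$ be the $\sigma$-field generated by the $g_i$ and the $O_l$. We call a matrix or a linear map \emph{admissible} if it is $\F$-measurable and has operator norm $O_P(1)$. Spaces of matrices carry the Frobenius norm. We write $\ntr=m^{-1}\Tr$.

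\subsection{The network at initialization}

We perturb around the initial network applied to the noise alone:
\[
H_0^\circ=N^{-1/2}[g_i]_i\,\Cen,\qquad Z_l^\circ=O_lH_{l-1}^\circ,\qquad H_l^\circ=\Psi(Z_l^\circ).
\]
We compare it with the following network, which has no normalization:
\[
h_0(g)=g,\qquad z_l=O_lh_{l-1},\qquad h_l=qz_l+\psi(z_l),\qquad \psi(z)=q\big(|z|-\sqrt{2/\pi}\big),
\]
where $\psi$ acts entrywise. For a standard normal $z$, the variable $\psi(z)$ is centered, is uncorrelated with $z$, and has variance $1-\kappa$. Also, $qz+\psi(z)$ differs from $2q\,\mathrm{ReLU}(z)$ by a constant.

The first lemma is a conditioning argument of the type used by \citet{collins}.

\begin{lemma}\label{lem:couple}
Fix $n$. The $O_l$ can be realized together with standard Gaussian matrices $G_l\in\R^{m\times n}$ and Haar matrices $O_l'$, such that all the $G_l$, $O_l'$ and $g_i$ are independent and
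\[
\operatorname{rank}(O_l-O_l')\le2n,\qquad [z_l(g_1),\dots,z_l(g_n)]=G_l\big(I_n+O_P(m^{-1/2})\big).
\]
\end{lemma}

\begin{proof}
Suppose by induction that $\mathsf h=[h_{l-1}(g_i)]_{i\le n}$ satisfies $\mathsf h^\top\mathsf h=m(I+O_P(m^{-1/2}))$. Draw $G_l$ and $O_l'$ afresh, and let $V$ and $V'$ be the orthonormal polar factors of $\mathsf h$ and $G_l$. Choose an orthogonal matrix $T$, as a function of $(V,O_l'^\top V')$ only, that maps $V$ to $O_l'^\top V'$ and fixes the orthogonal complement of their joint span. Put $O_l=O_l'T$.

Multiplying $O_l'$ and $G_l$ on the left by a fixed orthogonal matrix preserves their law and does not change $T$. So $O_l$ is Haar and is independent of everything drawn earlier. Moreover, $O_l\mathsf h=G_l(G_l^\top G_l)^{-1/2}(\mathsf h^\top\mathsf h)^{1/2}$, which has the stated form. The vectors $h_l(g_i)$ are then within $O_P(1)$ of independent vectors with i.i.d.\ centered entries of unit variance. This closes the induction.
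\end{proof}

\begin{lemma}\label{lem:init}
The following hold at every layer.
\begin{enumerate}
\item[(a)] $H_l^\circ$ is admissible, and $\|H_l^\circ\|_F^2=m+o_P(m)$. The rows of $Z_l^\circ$ have norm $1+o_P(1)$, uniformly. Also, $\|Z_l^\circ-N^{-1/2}[z_l(g_i)]_i\|_F=o_P(\sqrt m)$.
\item[(b)] There is an admissible symmetric matrix $\Gamma_l$ such that $\sum_{i,j}(\Gamma_l)_{ij}^4=O_P(1)$ and $\|H_l^{\circ\top}H_l^\circ-\gamma^{-1}I-\Gamma_l\|_F=o_P(\sqrt m)$.
\item[(c)] There are $\F$-measurable $\Xi_0,\dots,\Xi_L$, whose stack has its singular values in $[c_0,2]$, such that the matrices $H_0^*=\Xi_0$ and $H_l^*=qO_lH_{l-1}^*+\Xi_l$ satisfy $\|H_l^*-H_l^\circ\|_F=o_P(\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Ex_g$ denote expectation over the input, given the $O_l$. We introduce the network with population statistics. Put $\tilde h_0=g$. Let $\tilde z_l$ be $O_l\tilde h_{l-1}$ with each coordinate divided by its standard deviation under $\Ex_g$, and put $\tilde h_l=2q(\mathrm{ReLU}(\tilde z_l)-\Ex_g\mathrm{ReLU}(\tilde z_l))$. Let $\tilde H_l=N^{-1/2}[\tilde h_l(g_i)]_i$, and define $\tilde Z_l$ in the same way. We show by induction that $\tilde h_l$ is $C$-Lipschitz with probability tending to one, and that
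\begin{equation}\label{eq:ind}
\Ex_g|\tilde h_l-h_l|^2=o_P(m),\qquad \|H_l^\circ-\tilde H_l\|_F=O_P(1).
\end{equation}
This is clear for $l=0$.

Assume it for $l$. The vector $\tilde h_l$ is centered and subgaussian, so its covariance, $\tilde H_l$ and $H_l^\circ$ all have norm $O_P(1)$. Lemma~\ref{lem:couple} with $n=2$, together with the bound $|h_l|\le C(|g|+\sqrt m)$, gives $\Ex_g|h_l|^2=m+o_P(m)$ and $|\Ex_gh_l|^2=o_P(m)$. Hence $\ntr\,\mathrm{Cov}(\tilde h_l)$ and $\ntr(H_l^\circ H_l^{\circ\top})$ tend to $1$.

The rows of $O_{l+1}$ are uniform on the sphere and independent of these two matrices. By concentration and a union bound, all standard deviations at layer $l+1$ and all row norms of $Z_{l+1}^\circ$ are $1+o_P(1)$. This gives the Lipschitz bound and the first part of \eqref{eq:ind} at layer $l+1$.

For the second part, $\|\mathcal UZ_{l+1}^\circ-\mathcal U\tilde Z_{l+1}\|_F\le C\|H_l^\circ-\tilde H_l\|_F$. The squared row norms of $\tilde Z_{l+1}$ have conditional mean $1$ and variance $O(1/N)$, so $\|\mathcal U\tilde Z_{l+1}-\tilde Z_{l+1}\|_F=O_P(1)$. Replacing the empirical mean of the features by their population mean costs another $O_P(1)$. This closes the induction, and (a) follows.

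(b) Let $\Gamma_l$ be the off-diagonal part of $\tilde H_l^\top\tilde H_l$. By subgaussianity, its entries have conditional fourth moments $O(m^{-2})$. The diagonal entries $|\tilde h_l(g_i)|^2/N$ tend to $1/\gamma$ uniformly. Now use \eqref{eq:ind}.

(c) Let $n_0=(L+1)m$, and let $\xi(g)\in\R^{n_0}$ be the stack of $g$ and the vectors $\psi(z_l(g))/\sqrt{1-\kappa}$. It is $C$-Lipschitz in $g$. We first show that its covariance $\Sigma$ under $\Ex_g$ is close to the identity.

Apply Lemma~\ref{lem:couple} with $n=4$, and let $G_{l,i}$ be the columns of $G_l$. Up to $o_P(1)$ in norm, $\psi(z_l(g_i))-\psi(G_{l,i})$ is a combination of the entrywise products $\mathrm{sign}(G_{l,i})\odot G_{l,i'}$ with coefficients $O_P(m^{-1/2})$. For $j\ne i$, the inner product of such a product with $\psi(G_{l,j})$ is a sum of centered i.i.d.\ terms, so it is $O_P(\sqrt m)$. Thus, for $i\ne j$, replacing the $z_l$ by the columns of $G_l$ changes $\langle\xi(g_i),\xi(g_j)\rangle$ by $o_P(\sqrt m)$. The central limit theorem gives
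\[
\frac{\langle\xi(g_1)-\xi(g_2),\,\xi(g_3)-\xi(g_4)\rangle}{2\sqrt{n_0}}\ \Longrightarrow\ \mathcal N(0,1).
\]
This variable has bounded fourth moments by subgaussianity, and its second moment is $\Ex\|\Sigma\|_F^2/n_0$. So $\Ex\|\Sigma\|_F^2/n_0\to1$. Also, $\Ex\Tr\Sigma/n_0=\Ex|\xi(g_1)-\xi(g_2)|^2/(2n_0)\to1$. Therefore $\|\Sigma-I\|_F^2=o_P(m)$.

We use the following case of Theorem~1.1 of \citet{baizhou}. Consider $N$ i.i.d.\ centered vectors $\xi\in\R^{n_0}$ with $n_0/N\to\nu$. Suppose that their covariance has bounded norm and a spectral distribution tending to $\delta_1$, and that $\mathrm{Var}(\xi^\top\mathsf B\xi)=o(N^2)$ for all $\mathsf B$ of bounded norm. Then the spectral distribution of their sample covariance tends to the Marchenko--Pastur law with ratio $\nu$.

For $\xi-\Ex_g\xi$, the variance is $O(m)$ by the Gaussian Poincar\'e inequality, and $\nu=(L+1)/\gamma<1$. We apply the theorem given the $O_l$, along almost surely convergent subsequences. The matrix $N^{-1/2}[\xi(g_i)]_i\Cen$ is admissible, and it differs by rank one from the matrix centered by $\Ex_g\xi$. So clipping its singular values to $[1-\sqrt\nu,1+\sqrt\nu]$ changes it by $o_P(\sqrt m)$ in Frobenius norm.

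Let $\Xi_0$ be the first block of the clipped matrix, and let $\Xi_1,\dots,\Xi_L$ be its other blocks multiplied by $\sqrt{1-\kappa}$. Then $H_l^*$ is within $o_P(\sqrt m)$ of $N^{-1/2}[h_l(g_i)]_i\Cen$. By \eqref{eq:ind}, so is $H_l^\circ$.
\end{proof}

A \emph{word} is a fixed noncommutative polynomial $T$ in the matrices $O_l$, $O_l^\top$ and diagonal sign matrices $S_l$. We write $T_i$ for its value when each $S_l$ holds the signs of column $i$ of $Z_l^\circ$, with $\mathrm{sign}(0)=1$. For $Z\in\R^{m\times N}$, we let $T[Z]$ be the matrix obtained by multiplying column $i$ of $Z$ by $T_i$, for every $i$. A word is \emph{centered} if its mean over independent uniform signs vanishes for all orthogonal $O_l$. The ReLU gate is the word $D_l=q(I+S_l)$.

\begin{lemma}\label{lem:words}
Let $T$ be a centered word, $T'$ a word, and $\mathsf B$ an admissible matrix. Then
\[
\frac1{N^4}\sum_{i,j,i',j'}\ntr\big(T_i^\top T_j'^\top T'_{j'}T_{i'}\big)^2=o_P(1),\qquad
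\frac1{N^2}\sum_{i,j}\ntr\big(T_j'T_i\mathsf B\big)^2=o_P(1).
\]
The same holds with fourth powers.
\end{lemma}

\begin{proof}
Let $\mathsf A$ be a product of words evaluated at samples $2,3,4$. We claim that $\ntr(T_1\mathsf A)=o_P(1)$. By Lemma~\ref{lem:init}(a), exchangeability and Lemma~\ref{lem:couple}, the signs of the first four samples agree with those of the $G_l$ outside $o_P(m)$ coordinates. We may therefore use the signs of the $G_l$, and replace $O_l$ by $O_l'$, at the cost of a perturbation of bounded norm and rank $o_P(m)$. The signs of sample $1$ are now independent of everything else. The normalized trace has mean zero, and flipping one of these signs changes it by $O(1/m)$. Its variance is $O(1/m)$ by the Efron--Stein inequality, which proves the claim.

The first statement follows by exchangeability and boundedness, since $T^\top$ is centered too. Likewise, the Gram matrix $[\ntr(T_i^\top T_{i'})]_{i,i'}$ has Frobenius norm $o_P(N)$. For every $j$, the sum $\sum_i\ntr(T_i\mathsf BT_j')^2$ is at most $O_P(1)$ times the norm of this Gram matrix. This gives the second statement. The traces are uniformly $O_P(1)$, so the fourth powers follow.
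\end{proof}

\subsection{Perturbations of the features}

Let $\zeta^a$ collect the standard Gaussian variables behind $U_a(0)$ and $M_a$, and the $a$th coordinates of all the $y_i$. Let $\zeta=(\zeta^1,\dots,\zeta^k)$. This vector is independent of $\F$, is centered, and has identity covariance. It consists of $O(m)$ independent subgaussian blocks of bounded size. In particular,
\begin{equation}\label{eq:quad}
\|\zeta^\top\mathsf B\zeta-\Tr\mathsf B\|_{L^4}\le C\|\mathsf B\|_F .
\end{equation}
In this subsection, all moments are conditional on $\F$.

A \emph{generic vector of type $a$} is a vector $\mathsf A\zeta^a/\sqrt m$ with $\mathsf A$ admissible. We say that $Z$ is in the \emph{closure} of a class if the following holds for every $\delta>0$. There is a linear combination of a fixed finite number of members, with $O_P(1)$ coefficients, that is within $\delta$ of $Z$ with probability at least $1-\delta$ for large $m$. We need four notions.
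\begin{itemize}
\item A vector is \emph{regular} (of type $a$) if it is in the closure of the generic vectors (of type $a$).
\item A matrix is \emph{thin} (of type $a$) if it is in the closure of the products $vw^\top$ of generic vectors (of type $a$).
\item An $m\times N$ matrix is \emph{spread} if it is in the closure of the matrices $\mathcal A(vw^\top)$, with $v,w$ generic and $\mathcal A$ an admissible linear map.
\item A spread matrix $Z$ is \emph{invisible} if $v^\top Z\approx0$ and $Zw\approx0$ for all regular $v$ and $w$.
\end{itemize}

\begin{lemma}\label{lem:calc}
\begin{enumerate}
\item[(a)] Regular vectors of different types have inner product $o_P(1)$. If $v$ is regular and $\mathsf B$ is admissible with $\|\mathsf B\|_F=o_P(\sqrt m)$, then $\mathsf Bv\approx0$.
\item[(b)] Let $Z$ be spread. Then $\mathcal B(Z)\approx0$ for every admissible map $\mathcal B$ with Hilbert--Schmidt norm $o_P(m)$. The restriction of $Z$ to any random set of $o_P(m^2)$ entries is also $\approx0$.
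\item[(c)] Let $Z$ be thin, $T$ a centered word and $T'$ a word. Then $\|T[Z]\|=o_P(1)$, so $T[Z]$ is invisible. The matrix $T'\big[T[Z]\Gamma_l\big]$ is invisible as well.
\end{enumerate}
\end{lemma}

\begin{proof}
All the assertions pass to closures, so we work with generic vectors. Their cross-covariances have the form $\mathsf B/m$ with $\mathsf B$ admissible. Part (a) follows from \eqref{eq:quad} and a second moment bound.

(b) The mean of $vw^\top$ has Frobenius norm $O_P(m^{-1/2})$, so we may subtract it. By \eqref{eq:quad}, the inner product of the remainder with an $\F$-measurable matrix $X$ has $L^4$ norm $O_P(\|X\|_F/m)$. Summing second moments over an orthonormal basis gives the first claim. Summing fourth moments shows that the fourth powers of the entries of $\mathcal A(vw^\top-\Ex vw^\top)$ add up to $O_P(m^{-2})$. The second claim then follows from the Cauchy--Schwarz inequality.

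(c) Let $Z=vw^\top$ and $x_{ij}=v^\top T_j^\top T_iv$. The $x_{ij}$ are uniformly $O_P(1)$, and by \eqref{eq:quad} and Lemma~\ref{lem:words} their mean square is $o_P(1)$. Also, $\sum_iw_i^4=O_P(1/m)$. Hence
\[
\|T[Z]\|^4\le\sum_{i,j}w_i^2w_j^2x_{ij}^2\le\Big(\sum_iw_i^4\Big)\Big(\sum_{i,j}x_{ij}^4\Big)^{1/2}=o_P(1).
\]

For the second claim, write $\Gamma=\Gamma_l$. For generic $v'$ and $w'$, we must show that the vectors
\[
\sum_{i,j}\Gamma_{ij}w_iw_j'\,T_j'T_iv\qquad\text{and}\qquad\Big(\sum_i\Gamma_{ij}w_i\,v'^\top T_j'T_iv\Big)_j
\]
are $o_P(1)$. Each is a vector-valued cubic form in $\zeta$. The map $Z\mapsto T'[T[Z]\Gamma]$ is admissible, so the coefficients of the form have norm $O_P(m^{-3/2})$, and their squared norms add up to $O_P(1/m)$.

Subtract from the form its three contractions, each obtained by replacing one pair of generic vectors by its cross-covariance. What remains is $o_P(1)$, for the following reason. Its mean comes from the $O(m)$ triples of indices within a single block, so it is $O_P(m^{-1/2})$. After centering, terms that involve different sets of blocks are orthogonal, so its variance is $O_P(1/m)$.

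Each contraction is an $\F$-measurable matrix applied to a generic vector. It suffices to show that this matrix has Frobenius norm $o_P(\sqrt m)$.
\begin{itemize}
\item For the pair $(v,w)$, the norm is $O_P(m^{-1/2})$, as in (b).
\item For $(v,w')$, column $i$ is $m^{-1}\sum_j\Gamma_{ij}T_j'T_i\mathsf B_{:,j}$, which has norm $O_P(\sqrt N\|\Gamma\|/m)$. So the Frobenius norm is $O_P(1)$. The pair $(w,v')$ is treated in the same way, with rows in place of columns.
\item For $(v,v')$, the entries are $\Gamma_{ij}\ntr(T_j'T_i\mathsf B)$. By Lemmas~\ref{lem:init}(b) and~\ref{lem:words}, their squares add up to at most $(\sum\Gamma_{ij}^4)^{1/2}(\sum\ntr(T_j'T_i\mathsf B)^4)^{1/2}=o_P(m)$.
\item For $(w,w')$, the matrix is $\mathsf A=m^{-1}\sum_{i,j}\Gamma_{ij}\mathsf B_{ij}T_j'T_i$. By the same lemmas and the Cauchy--Schwarz inequality,
\[
\ntr(\mathsf A^\top\mathsf A)\le\frac{\|\mathsf B\|_F^2}{m^2}\Big(\sum\Gamma_{ij}^4\Big)^{1/2}\Big(\sum\ntr\big(T_i^\top T_j'^\top T'_{j'}T_{i'}\big)^4\Big)^{1/4}=o_P(1).\qedhere
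\]
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:lin}
Let $Z'$ be spread and let $b_m=O_P(1)$. Consider all $Z$ whose rows have norm at least $\frac12$ and that satisfy $\|Z-Z_l^\circ\|_F\le b_m$. Uniformly over these $Z$ and all backpropagation Jacobians $\mathcal J$ of $\Psi$ at $Z$,
\[
\|\mathcal J\|\le4q,\qquad \mathcal J(Z')\approx D_l[Z'],\qquad \mathcal J^*(Z')\approx D_l[Z'].
\]
Moreover, the rows of $Z_l^\circ+Z'$ have norm $1+o_P(1)$, and $\Psi(Z_l^\circ+Z')\approx H_l^\circ+D_l[Z']$.
\end{lemma}

\begin{proof}
The map $\mathcal J$ is the product of three self-adjoint maps, of norms at most $2$, $2q$ and $1$. They come from the normalization, the gates and the centering. We use Lemma~\ref{lem:calc}(b) to find the action of each on an arbitrary spread matrix $Z'$. That lemma shows in particular that the largest row norm of $Z'$ is $o_P(1)$.

The normalization acts on each row by $|z|^{-1}(I-z^\top z/|z|^2)$, where $z$ is the corresponding row of $Z$. This is Lipschitz in $z$ on $|z|\ge\frac12$. So replacing $Z$ by $Z_l^\circ$ costs at most $Cb_m$ times the largest row norm of $Z'$. At $Z_l^\circ$, the map differs from the identity by a map of norm $o_P(1)$ and a bounded map of rank $m$. It thus acts on $Z'$ as the identity, up to $o_P(1)$. So does the centering, which differs from the identity by rank $m$.

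The gates can differ from those of $D_l$ only at entries where $|Z_l^\circ|\le m^{-3/4}$ or $|Z-Z_l^\circ|\ge m^{-3/4}$. There are $o_P(m^2)$ entries of the first kind, by Lemmas~\ref{lem:couple} and~\ref{lem:init}(a). There are at most $b_m^2m^{3/2}$ of the second kind. So the gates act on $Z'$ as $D_l$, up to $o_P(1)$.

This proves the statements on $\mathcal J$. The last claim follows by integrating along the segment from $Z_l^\circ$ to $Z_l^\circ+Z'$.
\end{proof}

\subsection{Tracking the gradient flow}

We use the rescaled parameters $\theta=e^{\lambda t}(W_1/\varepsilon,W_2,\dots,W_L,U)$. As explained in Section~\ref{sec:analysis}, they follow the gradient flow of $\frac12\|UH_L-e^{\lambda t}Y\Cen\|_F^2$, with rate $\alpha_l$ for layer $l$ and rate $1$ for $U$. We construct an approximate solution from the $k$ copies of \eqref{eq:model}, on a fixed time interval.

\textbf{Regularity of the model.} The system \eqref{eq:model} is a gradient flow of $\frac12|E^a|^2$ with a moving target. Its energy identity bounds $|E^a|$ and the Frobenius displacement of the parameters by $O_P(1)$. On bounded sets of displacements, the vector field is bounded and Lipschitz with $O_P(1)$ constants. So Euler schemes converge at a rate that does not depend on $m$.

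Every Euler step adds a finite combination of generic vectors of type $a$, or of their outer products, with $O_P(1)$ coefficients. Hence $E^a$, $p_l^a$ and $\mu_l^a$ are regular of type $a$. Likewise, $W_l^a-O_l$, $B_l^a-\Xi_l$ and $H_l^a-H_l^*$ are thin of type $a$.

Let $E$ and $\hat U$ have rows $E^a$ and $u^a$. Define the thin matrices
\begin{gather*}
\Delta_l=\sum_a(W_l^a-O_l),\qquad A_l=\sum_a(H_l^a-H_l^*),\qquad \Lambda_l=\sum_ap_l^{a\top}E^a,\\
Q_l=O_lA_{l-1}+\Delta_l(H_{l-1}^\circ+A_{l-1}).
\end{gather*}
We write $\int$ for the time integral from $0$ to $t$. By Lemmas~\ref{lem:calc}(a) and~\ref{lem:init}(c), the copies do not interact, and $H_l^*$ may be replaced by $H_l^\circ$ next to a regular vector. Thus $\Lambda_L=\hat U^\top E$, and
\begin{equation}\label{eq:ids}
\begin{gathered}
A_l\approx qQ_l+\beta_l{\textstyle\int}\Lambda_l,\qquad
\Lambda_{l-1}\approx q(O_l+\Delta_l)^\top\Lambda_l,\qquad
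E\approx e^{\lambda t}Y-\hat U(H_L^\circ+A_L),\\
\dot\Delta_l\approx\alpha_lq\Lambda_l(H_{l-1}^\circ+A_{l-1})^\top,\qquad
\tfrac{d}{dt}\hat U\approx E(H_L^\circ+A_L)^\top .
\end{gathered}
\end{equation}

\textbf{The approximate solution.} Define words by $J_{l,l}=I$ and $J_{l,j+1}=O_{j+1}D_jJ_{l,j}$. Put
\[
\Phi_l=\sum_{j=l}^L\big(qJ_{l,j}^\top S_j\big)[\Lambda_j],\qquad
V_l=\alpha_l\big({\textstyle\int}\Phi_l\big)H_{l-1}^{\circ\top},\qquad
\hat W_l=O_l+\Delta_l+V_l,
\]
and let $\hat\theta=(\hat W_1,\dots,\hat W_L,\hat U)$. The term $\Phi_l$ is the part of the backpropagated signal that depends on the individual ReLU patterns. The word $J_{l,j}^\top S_j$ is centered, because $J_{l,j}$ does not involve $S_j$. So Lemma~\ref{lem:calc}(c) gives
\begin{equation}\label{eq:opsmall}
\|\Phi_l\|=o_P(1),\qquad\|V_l\|=o_P(1).
\end{equation}
Their Frobenius norms are $O_P(1)$.

\textbf{Forward pass.} Starting from $\Omega_0=0$, define the spread matrices
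\[
Z_l'=Q_l+O_l\Omega_{l-1}+\alpha_l\big({\textstyle\int}\Phi_l\big)(\gamma^{-1}I+\Gamma_{l-1}),\qquad
\Omega_l=D_l[Z_l']-qQ_l-\beta_l{\textstyle\int}\Lambda_l .
\]
We claim that $\Omega_l$ is invisible. Let $P_{j,l}=D_lO_l\cdots D_{j+1}O_{j+1}$, with $P_{l,l}=I$. Unrolling the recursion gives
\[
\Omega_l=\sum_{j\le l}(qP_{j,l}S_j)[Q_j]
+\sum_{n\le l}\alpha_n(D_lJ_{n,l})\big[({\textstyle\int}\Phi_n)\Gamma_{n-1}\big]
+\sum_{j=1}^LR_{l,j}\big[{\textstyle\int}\Lambda_j\big],
\]
where $R_{l,j}=P_{j,l}R_{j,j}$ for $l>j$, and
\[
R_{l,j}=\frac q\gamma\sum_{n\le l}\alpha_nD_lJ_{n,l}J_{n,j}^\top S_j-\mathbf 1_{\{l=j\}}\beta_jI\qquad\text{for }l\le j .
\]
The words $P_{j,l}S_j$ are centered, since $S_j$ occurs in them exactly once. The same applies to $R_{l,j}$ for $l<j$. For $l=j$, the mean of $J_{n,j}J_{n,j}^\top$ over the signs is $(2\kappa)^{j-n}I$, and the mean of $qD_jS_j$ is $\kappa I$. So $R_{j,j}$ is centered, by the choice \eqref{eq:beta} of $\beta_j$. Finally, $P_{j,l}$ involves only signs of layers above $j$, so $R_{l,j}$ is centered for $l>j$. The claim now follows from Lemma~\ref{lem:calc}(c).

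We show by induction that the features of the network at $\hat\theta$ satisfy
\begin{equation}\label{eq:fwd}
H_l(\hat\theta)\approx H_l^\circ+A_l+\Omega_l .
\end{equation}
For $l=0$ this holds because $Y\Cen\approx Y$. For the inductive step, $\Delta_l\Omega_{l-1}\approx0$ by invisibility, and $V_l(A_{l-1}+\Omega_{l-1})\approx0$ by \eqref{eq:opsmall}. Lemmas~\ref{lem:init}(b) and~\ref{lem:calc}(b) give $V_lH_{l-1}^\circ\approx\alpha_l(\int\Phi_l)(\gamma^{-1}I+\Gamma_{l-1})$. Hence $\hat W_lH_{l-1}(\hat\theta)\approx Z_l^\circ+Z_l'$. Lemma~\ref{lem:lin} and \eqref{eq:ids} then give \eqref{eq:fwd}.

\textbf{Backward pass.} At $\hat\theta$, all weights and features have operator norm $O_P(1)$, and all preactivation rows have norm $1+o_P(1)$. So there is a ball around $\hat\theta$, whose inverse radius is $O_P(1)$, on which the forward pass is $O_P(1)$-Lipschitz and Lemma~\ref{lem:lin} applies. For $\theta$ in this ball, write $\simeq$ for equality up to $O_P(1)\|\theta-\hat\theta\|_F+o_P(1)$, uniformly in $\theta$ and in the choice of slopes.

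By \eqref{eq:ids} and \eqref{eq:fwd}, the residual at $\theta$ is $\simeq E$. So the negative gradient with respect to $H_L$ is $\simeq\Lambda_L$. We claim that the negative gradient with respect to the $l$th preactivation is $\simeq q\Lambda_l+\Phi_l$. For $l=L$, this is Lemma~\ref{lem:lin}. If it holds for $l$, then by \eqref{eq:ids} and \eqref{eq:opsmall} multiplication by the transposed weight matrix gives $\Lambda_{l-1}+O_l^\top\Phi_l$. Lemma~\ref{lem:lin} turns this into
\[
D_{l-1}[\Lambda_{l-1}+O_l^\top\Phi_l]=q\Lambda_{l-1}+\Phi_{l-1},
\]
as claimed. The velocity of layer $l$ at $\theta$ is therefore
\[
\simeq\alpha_l(q\Lambda_l+\Phi_l)(H_{l-1}^\circ+A_{l-1}+\Omega_{l-1})^\top
\approx\alpha_lq\Lambda_l(H_{l-1}^\circ+A_{l-1})^\top+\alpha_l\Phi_lH_{l-1}^{\circ\top}
\approx\tfrac d{dt}\hat W_l .
\]
In the same way, the velocity of the classifier is $\simeq\frac d{dt}\hat U$. These estimates also hold for convex combinations of gradients.

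Both $\hat\theta$ and its derivative are $O_P(1)$-Lipschitz in time, and the $O_P(1)$ constants above are uniform in time. A finite time grid with arbitrarily small spacing thus makes the estimates uniform on the interval. Since $\theta(0)=\hat\theta(0)$, Gr\"onwall's inequality shows that every gradient flow stays in the ball and satisfies $\theta\approx\hat\theta$. In particular, it exists on the whole interval.

\textbf{The metrics.} It follows that \eqref{eq:fwd} holds along every gradient flow. So for regular $v$ and $w$ of type $a$,
\begin{equation}\label{eq:test}
v^\top H_l\approx v^\top H_l^a,\qquad H_lw\approx H_l^aw .
\end{equation}
Together with $\bar Y\approx Y$, Lemmas~\ref{lem:init}(a) and~\ref{lem:calc}(a), and the form of $\hat\theta$, this gives all statements of the theorem except the probe inequality.

For that inequality, fix $\delta>0$ and put $w=\delta(\delta I+H_l^{a\top}H_l^a)^{-1}\hat Y_a^\top$. By polynomial approximation of the resolvent, $w$ is regular of type $a$. The spectral theorem gives
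\[
|H_l^aw|\le\frac{\sqrt\delta}2,\qquad |w|^2\le\hat Y_aw=\min_v\big(|vH_l^a-\hat Y_a|^2+\delta|v|^2\big).
\]
By \eqref{eq:test}, every row vector $v$ with $|v|\le r$ satisfies
\[
|vH_l-\hat Y_a|^2\ge2(\hat Y_a-vH_l)w-|w|^2\ge\min_{v'}|v'H_l^a-\hat Y_a|^2-r\sqrt\delta-o_P(1).
\]
Row $a$ of $\bar Y$ is $\approx\hat Y_a$, and $\delta$ is arbitrary. This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:model}}\label{app:model}

Multiply $W_1$, the $B_l$, the $H_l$ with $l\ge1$, and $E$ by $\varepsilon$. Replace $\beta_l$ by $\varepsilon^2\beta_l$, and use the time $\tau=t/\varepsilon^2$. This changes the conclusions only by constants. We keep the same letters, and we now write $y$ for the unit vector $\hat y$. The system \eqref{eq:model} then holds with $\alpha_l=1$, with $\beta_l\asymp1$, and with
\[
E=Ry-uH_L,\qquad \dot R=\omega R,\qquad \omega=\lambda\varepsilon^2,\qquad R(0)\asymp\varepsilon .
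\]
Initially $\|W_1\|,\|B_l\|\lesssim\varepsilon$. The solution exists for all times by the energy identity. In Steps 1--3 the constants do not depend on $\varepsilon$, which we take sufficiently small.

\medskip\noindent\textbf{Step 1: Alignment of the layers.}
We adapt the conservation laws and the alignment argument for linear networks \citep{arora,ji}. Put $W_{L+1}=u$ and $n_l=\|W_l\|$. The matrices $W_{l+1}^\top W_{l+1}$ and $W_lW_l^\top+B_lB_l^\top/\beta_l$ have the same derivative, namely $p_l^\top EH_l^\top$ plus its transpose. Hence, with $u_0=u(0)$ and up to errors of operator norm $O(\varepsilon^2)$,
\begin{equation}\label{eq:cons}
\begin{aligned}
W_2^\top W_2&=I+W_1W_1^\top+B_1B_1^\top/\beta_1,\\
W_{l+1}^\top W_{l+1}&=W_lW_l^\top+B_lB_l^\top/\beta_l\qquad(2\le l<L),\\
I+u^\top u-u_0^\top u_0&=W_LW_L^\top+B_LB_L^\top/\beta_L .
\end{aligned}
\end{equation}
Going up through the layers, we find that the square matrices $W_2,\dots,W_L$ satisfy $\sigma_{\min}(W_l)^2\ge1-C\varepsilon^2$. Testing the last line on $u_0$ gives $|u|\gtrsim1$. Also, $1+n_l+\|B_l\|\lesssim n_{l+1}$ for $1\le l\le L$.

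Let $e_l=p_l^\top/|p_l|$ and $\Pi_l=I-e_le_l^\top$. We claim that
\begin{equation}\label{eq:flag}
\|\Pi_lW_l\|^2\le1+C\varepsilon^2,\qquad\|\Pi_lB_l\|\le C\varepsilon\qquad(1\le l\le L).
\end{equation}
Let $v\perp e_l$ be a unit vector. The left side of the $l$th identity in \eqref{eq:cons}, tested on $v$, is at most $1+C\varepsilon^2$. For $l=L$ this holds because $uv=0$. For $l<L$ it follows by downward induction, because $W_{l+1}v\perp e_{l+1}$. On the right side, the terms without $B_l$ already contribute at least $1-C\varepsilon^2$. This proves \eqref{eq:flag}.

For $2\le l\le L$ we get $|e_l^\top W_l|^2\ge\max\{1,n_l^2-1\}-C\varepsilon^2\gtrsim n_l^2$. Therefore, using also the recursion for $H_l$,
\begin{equation}\label{eq:prod}
|p_l|\asymp\prod_{j=l+1}^{L+1}n_j,\qquad\|H_l\|\lesssim\prod_{j=2}^{l+1}n_j .
\end{equation}
Put $p=|p_1|\gtrsim1$ and $\ell(\tau)=\int_0^\tau p|E|$. By \eqref{eq:prod}, every parameter moves with speed $O(\dot\ell)$, so $n_l\lesssim1+\ell$. By the product rule, the derivatives of $p_l$ and $H_l$ are at most $C\dot\ell$ times the bounds in \eqref{eq:prod}.

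The residual satisfies $\dot E=\omega Ry-E\Theta$, where
\[
\Theta=\sum_{l=1}^L|p_l|^2\big(\beta_lI+\kappa H_{l-1}^\top H_{l-1}\big)+H_L^\top H_L .
\]
The preceding bounds give
\begin{equation}\label{eq:ker}
cp^2I\preceq\Theta\preceq Cp^2I,\qquad\|\dot\Theta\|\lesssim p^3|E|,\qquad|uH_L|\lesssim p^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: The residual points towards the labels.}
Let $Z=\dot E$. Then $\dot Z=\omega^2Ry-E\dot\Theta-Z\Theta$, and so
\begin{equation}\label{eq:EZ}
\tfrac d{d\tau}|E|\le\omega R-cp^2|E|,\qquad
\tfrac d{d\tau}|Z|\le\omega^2R+Cp^3|E|^2-cp^2|Z| .
\end{equation}
Initially $|E|,|Z|\lesssim\varepsilon$. Let $\tau_0=C_0\log(1/\varepsilon)$ for a large constant $C_0$, and take $\varepsilon$ so small that $\omega\tau_0\le1$. On $[0,\tau_0]$ we have $R\asymp\varepsilon$ and $|E|\lesssim\varepsilon e^{-c\tau}+\omega\varepsilon$, so $\int_0^{\tau_0}|E|\lesssim\varepsilon$. Since $\dot\ell\lesssim(1+\ell)^L|E|$, it follows that $\ell(\tau_0)\lesssim\varepsilon$, and that $p\asymp1$ on this interval. For large $C_0$, the second inequality in \eqref{eq:EZ} then gives $|Z(\tau_0)|\lesssim\omega^2R(\tau_0)$.

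We have $E=(\omega Ry-Z)\Theta^{-1}$. By \eqref{eq:ker}, there is a constant $\eta>0$ such that $|Z|\le\eta\omega R$ implies
\begin{equation}\label{eq:cone}
\langle E,y\rangle\asymp|E|\asymp\omega R/p^2 .
\end{equation}
In that case $R\le|uH_L|+|E|\lesssim p^2+\omega R$, so $R\lesssim p^2$. Then \eqref{eq:EZ} gives $\frac d{d\tau}|Z|\le p^2(C\omega^2R-c|Z|)$. For small $\varepsilon$ this is negative when $|Z|=\eta\omega R$. As $R$ increases, the condition $|Z|\le\eta\omega R$ persists. So \eqref{eq:cone} holds for all $\tau\ge\tau_0$.

\medskip\noindent\textbf{Step 3: All layers grow at the same rate.}
The conservation laws alone would allow only the top layers to grow. To exclude this, consider $x=e_1^\top B_1y^\top$. We have $\dot e_1\perp e_1$ and $|\dot e_1|\lesssim\dot\ell$. By \eqref{eq:flag} and \eqref{eq:cone}, for $\tau\ge\tau_0$,
\[
\dot x=\beta_1p\langle E,y\rangle+\dot e_1^\top\Pi_1B_1y^\top\ge(c-C\varepsilon)\dot\ell .
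\]
Thus $\|B_1\|\ge x\ge c'\ell-C\varepsilon$. By Step 1, $n_l\asymp1+\ell$ for $2\le l\le L+1$, and $p\asymp(1+\ell)^L$. Now \eqref{eq:cone} reads $(1+\ell)^L\dot\ell\asymp\dot R$, and integration gives $(1+\ell)^{L+1}\asymp1+R$.

From here on $\varepsilon$ is fixed, the constants may depend on it, and $t$ is large. We have shown that
\begin{equation}\label{eq:scales}
1+\ell\asymp s,\qquad|p_l|\asymp s^{L+1-l},\qquad\|H_l\|\lesssim s^l,\qquad|E|\asymp s^{1-L},\qquad\dot\ell\asymp s .
\end{equation}
At all times, $\|\dot B_l\|\lesssim|p_l||E|\lesssim(1+\ell)^{1-l}\dot\ell$. Integrating,
\begin{equation}\label{eq:B}
\|B_2\|\lesssim t,\qquad\|B_l\|\lesssim1\quad(l\ge3).
\end{equation}

\medskip\noindent\textbf{Step 4: Upper bounds.}
The output equals $p_lH_l+\sum_{j>l}p_jB_j$. By \eqref{eq:scales} and \eqref{eq:B},
\begin{equation}\label{eq:signal}
e_l^\top H_l=\frac{Ry-E-\sum_{j>l}p_jB_j}{|p_l|}=r_ly+O(\delta_l/s),
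\end{equation}
where $r_l=R/|p_l|\asymp s^l$, $\delta_1=t$, and $\delta_l=1$ for $l\ge2$. In the other directions, $\Pi_lH_l=q\Pi_lW_lH_{l-1}+\Pi_lB_l$.

By \eqref{eq:flag}, $\|\Pi_lH_l\|\lesssim s^{l-1}$. Hence $\mu_l=r_le_l+O(s^{l-1})$, which together with \eqref{eq:scales} proves item~1.

Let $H_l^\perp=H_l(I-y^\top y)$ be the within-class part of $H_l$. The same two identities give $\|H_l^\perp\|\lesssim1+\|H_{l-1}^\perp\|$, so $\|H_l^\perp\|\lesssim1$. Since $\mu_l/|\mu_l|=e_l+O(1/s)$, \eqref{eq:signal} yields
\[
\sqrt{d_l}=\frac{|\mu_l^\top H_l^\perp|}{|\mu_l|^2}\lesssim\frac{|e_l^\top H_l^\perp|+s^{-1}\|H_l^\perp\|}{s^l}\lesssim\delta_ls^{-l-1}.
\]
This proves item~2.

\medskip\noindent\textbf{Step 5: Training does not remove the initial noise.}
Let $\mathbf B$ be the vertical stack of the $B_j/\sqrt{\beta_j}$, and let $\mathbf p=(\sqrt{\beta_j}\,p_j)_{j\le L}$, a row vector in $\R^{Lm}$ with $|\mathbf p|\asymp s^L$. Since $y\Pi=0$ and $H_0\Pi=0$,
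\begin{equation}\label{eq:linear}
E\Pi=-\mathbf p\mathbf B\Pi,\qquad\dot{\mathbf B}\Pi=-\mathbf p^\top\mathbf p\,\mathbf B\Pi .
\end{equation}
We claim that at every time $\tau_*$,
\begin{equation}\label{eq:survive}
|w\mathbf B(\tau_*)\Pi|\gtrsim|w|\qquad\text{for all row vectors }w\perp\mathbf p(\tau_*).
\end{equation}

Let $|w|=1$, and solve $\dot w=\langle w,\mathbf p\rangle\mathbf p$ backwards from $w(\tau_*)=w$. By \eqref{eq:linear}, $w(\tau)\mathbf B(\tau)\Pi$ is constant. In view of the hypothesis of item~3, it suffices to show that $|w(0)|\gtrsim1$.

Put $\varphi=\langle w,\mathbf p/|\mathbf p|\rangle$, so that $\varphi(\tau_*)=0$, and let a prime denote the derivative in reversed time. Then $(|w|^2)'=-2|\mathbf p|^2\varphi^2$, and in particular $|w|\le1$. At large times the direction of $\mathbf p$ moves with speed $O(\dot\ell)=O(s)$. Hence
\[
(\varphi^2)'\le-2|\mathbf p|^2\varphi^2+Cs|\varphi|\le-|\mathbf p|^2\varphi^2+Cs^{2-2L}.
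\]
Since $s$ grows exponentially, there is a constant $\tau_1$ such that, whenever $\tau_*\ge\tau_1$,
\[
\int_{\tau_1}^{\tau_*}|\mathbf p|^2\varphi^2\,d\tau\le C\int_{\tau_1}^\infty s^{2-2L}\,d\tau\le\frac14 .
\]
Thus $|w|^2\ge\frac12$ at time $\min\{\tau_1,\tau_*\}$. On $[0,\tau_1]$ the norm $|\mathbf p|$ is bounded, so $|w|$ loses at most another constant factor. This proves \eqref{eq:survive}.

\medskip\noindent\textbf{Step 6: Lower bounds.}
Let $1\le l\le L-1$, and let $v$ be a row vector. We may assume that $|vH_l-y|\le\frac12$, since otherwise there is nothing to prove. Put $v_l=v$ and $v_{j-1}=qv_jW_j$, and define
\[
w=(\sqrt{\beta_1}\,v_1,\dots,\sqrt{\beta_l}\,v_l,0,\dots,0)\in\R^{Lm}.
\]
Then $vH_l\Pi=w\mathbf B\Pi$. Also, $vH_l=v_1H_1+\sum_{j=2}^lv_jB_j$. By \eqref{eq:scales} and \eqref{eq:B}, this gives $\frac12\le|vH_l|\lesssim s|w|$.

Write $w=\sigma\mathbf p+w^\perp$ with $\sigma\in\R$ and $w^\perp\perp\mathbf p$. Block $l+1$ of $w$ vanishes, so
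\[
|\sigma|\lesssim|w^\perp|/|p_{l+1}|\asymp s^{l-L}|w^\perp| .
\]
Hence $|w|\lesssim s^l|w^\perp|$, and therefore $|w^\perp|\gtrsim s^{-l-1}$. Finally, by \eqref{eq:linear} and \eqref{eq:survive}, for large $t$,
\[
|vH_l-y|\ge|w\mathbf B\Pi|\ge|w^\perp\mathbf B\Pi|-|\sigma||E|\ge\big(c-Cs^{-L}\big)|w^\perp|\gtrsim s^{-l-1}.
\]
This proves item~3. \qed

\end{document}
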